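\documentclass[a4paper,onecolumn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\dm}[1]{|#1\rangle\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The copy cost of overfitting\\ in basis-independent quantum machine learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical learning algorithms can memorize their training data, and so can quantum models whose inputs have a classical description. We ask whether this remains true when the data are unknown quantum states. We consider all learners that have no preferred basis. They may use unlimited quantum memory and computation, and they receive $m$ copies of each of $n$ training states and $t$ copies of a test state. For any fixed number $\ell\ge2$ of labels, we prove that the expected gap between test and training error vanishes uniformly over all such learners, all distributions and all dimensions if and only if $\min(m,t)=1$ for all large $n$ and $\max(m,t)=o(n)$. For $t=1$ the gap is $O((m/n)^{1/4})$, which is optimal when the number of labels is unrestricted. The cause is a conservation law that bounds a weighted Frobenius norm of the trained observable. We then locate the threshold for benign overfitting by basis-independent learners with bounded output and one test copy. With $m=o(n)$, label noise of fixed variance cannot be interpolated on any distribution. With $m=\omega(n)$, an efficient learner overfits benignly on a family of scrambled states. If the trained model must be classical, learning that family takes a number of copies exponential in the number of qubits.
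\end{abstract}

\section{Introduction}

Much of learning theory starts from the fact that a flexible model can memorize its training set. A guarantee of generalization must therefore restrict the model, the training procedure or the data. The theory of benign overfitting adds that memorization need not be harmful: a model may pass through every noisy label by means of narrow spikes and follow the signal elsewhere \cite{bllt,bmr,haas}.

Peters and Schuld \cite{ps} brought this picture to quantum machine learning. They studied the interpolating observable of least Frobenius norm and constructed a data encoding for which it overfits benignly. Later work found benign overfitting with other quantum kernels \cite{tomasi}, analyzed double descent \cite{kamisoyama}, and showed that quantum models can fit random labels \cite{gilfuster}. These analyses assume that the inputs are known, or that the required overlaps can be evaluated accurately. Ref.~\cite{ps} closes by asking about benign overfitting on distributions of quantum states that are hard to learn classically, where exponential quantum advantages are known \cite{huangexp,chen}. Such data arrive as finitely many copies that cannot be cloned. This raises a prior question: can a learner overfit them at all?

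In this paper we answer both questions for \emph{basis-independent} learners, whose behavior is unchanged when the same unitary is applied to every state they receive. The rule of Ref.~\cite{ps} has this symmetry. So do fidelity-kernel methods built on swap tests and classifiers built on quantum principal component analysis. Our main result, Theorem~\ref{thm:main}, determines exactly for which numbers of training and test copies the worst-case expected gap between test and training error tends to zero. In that range a learner may keep its entire training set in quantum memory, in a space of arbitrarily large dimension, and still cannot overfit. Theorem~\ref{thm:benign} then shows that, with bounded output and one test copy, benign overfitting on classically hard data sets in when the number of copies of \emph{each} training state passes the number of training states.

Earlier generalization bounds for quantum models depend on a gate count \cite{caro}, an assumed norm of the observable \cite{power}, or an information measure of the encoding or the learner \cite{bpp,cgrfs}. We restrict none of these. Our accounting of copies is that of Banchi, Pereira, Jose and Simeone \cite{bpjs}, and basis-independent classifiers have been optimized exactly for qubits and for pure states \cite{fanizza}. Two earlier ideas are closest to our argument. One is that detecting repeated states is harder in an unknown basis than in a known one \cite{chw}. The other is the Wigner--Araki--Yanase principle that conservation laws limit measurements \cite{ay}, in the quantitative form due to Ozawa \cite{ozawa}. We apply that principle to many conserved quantities at once, and obtain the Frobenius-norm control that Ref.~\cite{ps} imposes by choice.

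Section~\ref{sec:copies} sets up the problem and characterizes when overfitting is possible. Section~\ref{sec:benign} describes what remains learnable and gives the threshold for benign overfitting. The proofs are in the appendices.

\section{Overfitting with finitely many copies}\label{sec:copies}

\subsection{Setting up learning from quantum data}

An example is a pair $(\rho,y)$ drawn from a distribution $\mu$, where $\rho$ is a density matrix on $\cH=\C^d$ and $y$ is one of $\ell$ labels. The training set consists of $n$ independent examples $(\rho_i,y_i)$. An \emph{$(n,m,t)$-learner} receives the labels $\mathbf y=(y_1,\dots,y_n)$, the state
\[
\Omega=\rho_1^{\otimes m}\otimes\cdots\otimes\rho_n^{\otimes m},
\]
and $t$ copies of a test state $\rho$, where $m,t\ge1$. We call the system holding one copy a \emph{register}. Training followed by prediction amounts to a measurement $\{E_o(\mathbf y)\}_o$ on all the registers. The trained model therefore outputs $o$ with probability
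\[
p(o\,|\,\rho)=\Tr\big[E_o(\mathbf y)\,(\rho^{\otimes t}\otimes\Omega)\big].
\]
We evaluate the training error by presenting fresh copies of a training state as the test input. The test error minus the training error is
\begin{equation}
\gap=\frac1n\sum_{i=1}^n p(y_i\,|\,\rho_i)-\E_{(\rho,y)\sim\mu}\,p(y\,|\,\rho).
\end{equation}
The learner may consume all of its copies on a single prediction.

The learner is \emph{basis independent} if each $E_o(\mathbf y)$ commutes with $U^{\otimes(t+nm)}$ for every unitary $U$ on $\cH$. We call such operators \emph{invariant}. Subject to this condition, the learner may be designed with full knowledge of $\mu$.

Any learner can be made basis independent by \emph{twirling}, which applies one Haar-random unitary to all registers and then forgets it. If the learner's statistics were already unaffected by a common rotation of the data, twirling leaves them unchanged. Moreover, the expected gap of an arbitrary learner on data rotated by an unknown Haar-random unitary equals the expected gap of its twirl. The upper bounds on the gap below thus hold for \emph{every} learner, on average over such a rotation.

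Let $G_\ell(n,m,t)$ be the supremum of $\E\gap$ over all dimensions $d$, all distributions with at most $\ell$ labels, and all basis-independent $(n,m,t)$-learners.

\subsection{Two extreme cases to understand memorization}

Let $\rho$ be a uniformly random vector of an orthonormal basis, with $d\gg n^2$, and let $y$ be an independent random sign. Every learner has test error $1/2$, so any gap is due to memorization.

\subsubsection*{Case 1: Known basis}

A learner that knows the basis measures every state and looks up the test outcome in a table. With $m=t=1$ its gap is close to $1/2$. The table only uses equality between symbols, so it is unaffected by a permutation of the alphabet. The classical analogue of basis independence therefore does nothing to prevent overfitting.

\subsubsection*{Case 2: Unknown basis}

Without the basis, the natural equality test projects the $t$ test copies and the $m$ copies of one training state onto their symmetric subspace \cite{chabaud}. Equal pure states always pass, and orthogonal states pass with probability $1/\binom{m+t}{t}$. A table built on this test can hold about $\binom{m+t}{t}$ entries before false matches dominate. For $t=1$, memorizing $n$ states in this way takes about $n$ copies of each.

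This example does not settle the general question. On a structured distribution, some of the training states can serve as a reference frame for measuring the others, which moves the learner toward Case~1. We need a limit on every possible use of the data as a reference frame.

\subsection{Regularization from a conservation law}

With one test copy and a real-valued output, the mean output is a linear quantum model $f(\rho)=\Tr(M\rho)$, as in Ref.~\cite{ps}. Basis independence limits the observable $M$. We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_1$ for the operator, Frobenius and trace norms, and take inverses on the support.

\begin{theorem}\label{thm:reg}
Consider an invariant measurement with outcomes in $[-B,B]$, acting on one test register and $N$ further registers in an arbitrary state $\Omega$. Let $S$ be the sum of the $N$ single-register marginals of $\Omega$, and let $\Tr(M\rho)$ be the mean outcome on the test state $\rho$. There is a number $c\in[-B,B]$ such that $M-c\I$ vanishes on $\ker S$ and
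\begin{equation}\label{eq:reg}
\norm{S^{-1/2}(M-c\I)}_F\le B .
\end{equation}
In particular, $\norm{M-c\I}_1\le B\sqrt N$ and $\norm{M-c\I}_F^2\le 2B^2\sqrt N$.
\end{theorem}

The proof is in Appendix~\ref{app:reg}. The first assertion is a representer theorem: apart from a constant, the model lives on the span of the data. The inequality adds that $N$ copies can support a response of order one on only about $\sqrt N$ dimensions. Memorizing the labels of $n$ orthogonal states takes about $n$ dimensions, which suggests the threshold $N=nm\approx n^2$.

\subsection{When overfitting is possible}

\begin{theorem}\label{thm:main}
Fix $\ell\ge2$ and let $m=m_n$ and $t=t_n$ be sequences of positive integers. Then $G_\ell(n,m,t)\to0$ if and only if
\[
\min(m,t)=1\ \text{ for all large } n\qquad\text{and}\qquad \max(m,t)=o(n).
\]
More precisely, there are absolute constants $c_0,C_0>0$ for which the following hold.
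\begin{enumerate}
\item[(a)] $G_\ell(n,m,1)\le(2m/n)^{1/4}+n^{-1/2}$ for every $\ell$. For $m\le n$, $\sup_\ell G_\ell(n,m,1)\ge c_0(m/n)^{1/4}$.
\item[(b)] $G_\ell(n,1,t)\le C_0\,\ell\,(t/n)^{1/10}$.
\item[(c)] $G_2(n,m,t)\ge\frac1{32}\min\{1,\binom{m+t}{t}/n\}$.
\item[(d)] $G_2(n,2,2)\ge c_0$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

We prove the upper bounds in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. The equivalence follows from (a)--(d), because a learner can discard copies and $\binom{m+t}{t}\ge\max(m,t)$.

Part (a) covers linear quantum models. Part (b) covers experiments that yield each training state only once, and allows the model to be a polynomial of degree $o(n)$ in the test state. Neither bound involves the dimension or any measure of model capacity.

Part (d) shows that the protection ends abruptly. On a suitable distribution, $n$ examples determine an approximate basis for a space of dimension $D\asymp\sqrt n$. Measuring one copy in this basis gives one of $D$ outcomes, too few to identify an example. Measuring two copies gives one of $D^2\asymp n$ outcomes, which is enough if both the training side and the test side can do it. The resulting gap is a small positive constant.

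\section{Benign overfitting on quantum data}\label{sec:benign}

For the rest of the main text we use one test copy, so that the trained model is linear in the state.

\subsection{What remains learnable}

Theorem~\ref{thm:reg} limits the signal that a model can capture as well as the noise. For labels $y=\pm1$ this limit is attained on every distribution, up to a factor in the sample size that depends only on the accuracy. Let $\delta_a$ be the eigenvalues of $\Delta=\E[y\rho]$, and define
\[
\Phi_\eta=\sum_{|\delta_a|>\eta}|\delta_a|+\Big|\sum_{|\delta_a|\le\eta}\delta_a\Big| .
\]
The \emph{advantage} of a learner is one minus twice its expected test error. The optimal measurement for a known distribution has advantage $\Phi_0=\norm\Delta_1$.

\begin{theorem}\label{thm:learn}
For every distribution with labels $\pm1$ and every $\eta>0$, each basis-independent $(n,m,1)$-learner has advantage at most $\Phi_\eta+\eta\sqrt{nm}$. Some basis-independent $(n,1,1)$-learner has advantage at least $\Phi_\eta-8/(n\eta^2)$.

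Consequently, for each $N$ and $\varepsilon\in(0,1)$ there is one basis-independent learner, using $O(N/\varepsilon^5)$ single-copy examples and one test copy, with the following property. On every such distribution, its expected test error exceeds that of any basis-independent $(n,m,1)$-learner with $nm\le N$ by at most $\varepsilon$.
\end{theorem}

The learner measures $\frac1n\sum_iy_iF_{0i}$, where $F_{0i}$ swaps the test register with training register $i$, and thresholds the result (Appendix~\ref{app:learn}). It is a close relative of the classifier based on density matrix exponentiation \cite{lmr,kimmel,bpjs}. The new point is that it competes, on each distribution separately, with learners tailored to that distribution.

\subsection{The copy threshold for benign overfitting}

We now turn to regression. Labels have the form $y=g(\rho)+\epsilon\in[-1,1]$, with $\E[\epsilon\,|\,\rho]=0$ and $\E\epsilon^2=\sigma^2$. For a learner with mean output $f$, define
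\[
\widehat\cR=\E\,\frac1n\sum_{i=1}^n\big(f(\rho_i)-y_i\big)^2,\qquad
\cR=\E\big(f(\rho)-g(\rho)\big)^2 .
\]
A sequence of learners overfits benignly if both errors tend to zero at a fixed $\sigma>0$.

Our example is a single-layer encoding of the kind used in Ref.~\cite{ps}, followed by a scrambling unitary. Fix an integer $r\ge2$ and let $H=\operatorname{diag}(0,1,\dots,d-1)$. Let $\ket\Gamma$ have amplitude $(2r)^{-1/2}$ on the first $r$ levels and $(2(d-r))^{-1/2}$ on the others. The data are the pure states
\begin{equation}\label{eq:family}
\ket{\psi(x)}=W e^{2\pi iHx}\ket\Gamma,\qquad x\ \text{uniform on }[0,1).
\end{equation}
The target $g$ is a real trigonometric polynomial in $x$ whose frequencies are smaller than $r$ in absolute value. The learner is given neither $x$ nor the unitary $W$.

We say that a learner has a \emph{classical model} if it measures its training registers before it sees the test state, and keeps only the outcome. This measurement may be entangled across all the copies, and the outcome may select an arbitrary measurement of the test state.

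\begin{theorem}\label{thm:benign}
Consider $(n,m,1)$-learners with outputs in $[-B,B]$.
\begin{enumerate}
\item[(a)] On every distribution, every basis-independent learner satisfies
\[
\widehat\cR^{1/2}\ge\sigma-3B\,(m/n)^{1/4}.
\]
\item[(b)] Suppose that $r$ is fixed, $m/n\to\infty$ and $d/n^2\to\infty$. There is a basis-independent learner, with $B$ depending only on $r$ and running time polynomial in $n$, $m$ and $\log d$, for which $\widehat\cR\to0$ and $\cR\to0$ on the family \eqref{eq:family}. This holds for every $W$, every target and every noise distribution as above.
\item[(c)] Suppose that $d>n$. On the family \eqref{eq:family} with Haar-random $W$, every learner with a classical model satisfies
\[
(\E_W\cR)^{1/2}\ge\sqrt{\operatorname{Var}g}-B\sqrt{nm/(d-n)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:benign}. For fixed $B$ and $\sigma$, part (a) rules out interpolation with $m=o(n)$, while part (b) achieves benign overfitting with any $m=\omega(n)$. For example, take $n$ states of $n$ qubits each and $m=\lceil n\log n\rceil$. The learner of part (b) interpolates in the limit and recovers $g$ in polynomial time. By part (c), a bounded classical model needs $\Omega(2^n)$ copies to improve on a constant predictor by a fixed amount.

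The model in part (b) is a smooth part plus spikes, as in Refs.~\cite{bmr,ps}. The spikes are never described classically. They are produced at prediction time by letting the test register interact weakly with all the stored copies.

\section{Conclusion}

We have characterized when basis-independent learners can overfit quantum data. If either the training states or the test state come in a single copy, a gap of constant size requires of order $n$ copies on the other side. Two copies on each side already allow such a gap on some distributions. For linear models with bounded output, the scale $m\asymp n$ also marks the onset of benign overfitting on data that classical models cannot learn efficiently. This gives the demonstration asked for in Ref.~\cite{ps}.

The results concern states supplied as copies. They do not limit a learner that holds classical inputs and a circuit for encoding them, nor one that exploits a known basis suited to its data. Three quantitative questions remain open: the best exponent in Theorem~\ref{thm:main}(b), the best exponent in Theorem~\ref{thm:main}(a) for a fixed number of labels, and whether bounded output permits benign overfitting when $m/n$ is constant.

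\begin{thebibliography}{99}
\bibitem{bllt} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. PNAS 117, 30063 (2020).
\bibitem{bmr} P. Bartlett, A. Montanari and A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica 30, 87 (2021).
\bibitem{haas} M. Haas, D. Holzm\"uller, U. von Luxburg and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.
\bibitem{ps} E. Peters and M. Schuld. Generalization despite overfitting in quantum machine learning models. Quantum 7, 1210 (2023). arXiv:2209.05523.
\bibitem{tomasi} J. Tomasi, S. Anthoine and H. Kadri. Benign overfitting with quantum kernels. arXiv:2503.17020.
\bibitem{kamisoyama} K. Kamisoyama, L. Nagano and K. Terashi. Double descent in quantum kernel ridge regression. arXiv:2604.17202.
\bibitem{gilfuster} E. Gil-Fuster, J. Eisert and C. Bravo-Prieto. Understanding quantum machine learning also requires rethinking generalization. arXiv:2306.13461.
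\bibitem{huangexp} H.-Y. Huang et al. Quantum advantage in learning from experiments. Science 376, 1182 (2022).
\bibitem{chen} S. Chen, J. Cotler, H.-Y. Huang and J. Li. Exponential separations between learning with and without quantum memory. arXiv:2111.05881.
\bibitem{caro} M. Caro et al. Generalization in quantum machine learning from few training data. Nature Communications 13, 4919 (2022).
\bibitem{power} H.-Y. Huang et al. Power of data in quantum machine learning. arXiv:2011.01938.
\bibitem{bpp} L. Banchi, J. Pereira and S. Pirandola. Generalization in quantum machine learning: A quantum information standpoint. PRX Quantum 2, 040321 (2021).
\bibitem{cgrfs} M. Caro, T. Gur, C. Rouz\'e, D. Stilck Fran\c{c}a and S. Subramanian. Information-theoretic generalization bounds for learning from quantum data. COLT (2024).
\bibitem{bpjs} L. Banchi, J. Pereira, S. Jose and O. Simeone. Statistical complexity of quantum learning. arXiv:2309.11617.
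\bibitem{fanizza} M. Fanizza, A. Mari and V. Giovannetti. Optimal universal learning machines for quantum state discrimination. arXiv:1805.03477.
\bibitem{chw} A. Childs, A. Harrow and P. Wocjan. Weak Fourier--Schur sampling, the hidden subgroup problem, and the quantum collision problem. STACS (2007).
\bibitem{ay} H. Araki and M. Yanase. Measurement of quantum mechanical operators. Physical Review 120, 622 (1960).
\bibitem{ozawa} M. Ozawa. Conservation laws, uncertainty relations, and quantum limits of measurements. Physical Review Letters 88, 050402 (2002).
\bibitem{chabaud} U. Chabaud, E. Diamanti, D. Markham, E. Kashefi and A. Joux. Optimal quantum-programmable projective measurement with linear optics. Physical Review A 98, 062318 (2018).
\bibitem{lmr} S. Lloyd, M. Mohseni and P. Rebentrost. Quantum principal component analysis. Nature Physics 10, 631 (2014).
\bibitem{kimmel} S. Kimmel, C. Lin, G. Low, M. Ozols and T. Yoder. Hamiltonian simulation with optimal sample complexity. npj Quantum Information 3, 13 (2017).
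\bibitem{gao} J. Gao. Quantum union bounds for sequential projective measurements. Physical Review A 92, 052331 (2015).
\bibitem{hayashi} M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. Journal of Physics A 31, 4633 (1998).
\bibitem{hastings} M. Hastings. Random unitaries give quantum expanders. Physical Review A 76, 032315 (2007).
\bibitem{ow} R. O'Donnell and J. Wright. Efficient quantum tomography. STOC (2016).
\bibitem{all} A. Anshu, Z. Landau and Y. Liu. Distributed quantum inner product estimation. STOC (2022).
\end{thebibliography}

\appendix

\section{Derivation of the norm bound}\label{app:reg}

\subsection{Adding unused dimensions}

An invariant measurement on $\cH^{\otimes K}$ extends to an invariant measurement on $\cH'^{\otimes K}$ for any $\cH'\supseteq\cH$. To see this, recall that by Schur--Weyl duality each $E_o$ is specified by operators $E_{o,\lambda}$ on the irreducible representations $\lambda$ of the symmetric group with at most $d$ rows. For the remaining $\lambda$, assign the identity to one fixed outcome and zero to the others. This defines positive elements of the group algebra that sum to the identity. Acting by permutations of registers, they give an invariant measurement on $\cH'^{\otimes K}$ that restricts to the original one. We may therefore probe a learner with vectors orthogonal to all of $\cH$.

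\subsection{The basic inequality}

\begin{lemma}\label{lem:way}
Let $b_1,\dots,b_j$ be orthonormal vectors orthogonal to $\cH$, and let $E$ be an invariant Hermitian operator on $j+N$ registers of the enlarged space. Let $\Omega$ be a state on $\cH^{\otimes N}$ whose single-register marginals sum to $S$. Put
\[
\omega=\dm{b_1}\otimes\cdots\otimes\dm{b_j}\otimes\Omega,\qquad c=\Tr(E\omega).
\]
Define $M_i$ on $\cH$ by letting $\Tr(M_iX)$ be the value of $\Tr(E\omega)$ when $\dm{b_i}$ is replaced by $X$. Then each $M_i-c\I$ vanishes on $\ker S$, and
\begin{equation}\label{eq:way}
\sum_{i=1}^j\norm{S^{-1/2}(M_i-c\I)}_F^2\le\Tr(E^2\omega)-c^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi$ purify $\Omega$ and put $\Theta=b_1\otimes\cdots\otimes b_j\otimes\Psi$. For $v\in\cH$, let $\Theta_{i,v}$ be $\Theta$ with $b_i$ replaced by $v$. For $u\in\cH$, let $T_{i,u}$ be the sum of $\ket{b_i}\bra u$ over all $j+N$ registers, and let $L_{i,u}$ be the same sum over the last $N$ registers.

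The operator $T_{i,u}$ is a complex combination of generators of $U^{\otimes(j+N)}$, so it commutes with $E$. Since only register $i$ of $\Theta$ has any weight on $b_i$,
\[
T_{i,u}^\dagger\Theta=\Theta_{i,u},\qquad
T_{i,u}\Theta_{i,v}=\langle u|v\rangle\,\Theta+L_{i,u}\Theta_{i,v}.
\]
Evaluating $T_{i,u}E=ET_{i,u}$ between $\Theta$ and $\Theta_{i,v}$ gives
\begin{equation}\label{eq:identity}
\bra u(M_i-c\I)\ket v=\langle E\Theta\,|\,L_{i,u}\Theta_{i,v}\rangle .
\end{equation}
Because $L_{i,u}^\dagger\Psi=0$, we also have
\begin{equation}\label{eq:gram}
\langle L_{i,u}\Psi|L_{i,u'}\Psi\rangle=\bra\Psi[L_{i,u}^\dagger,L_{i,u'}]\ket\Psi=\bra{u'}S\ket u .
\end{equation}
In particular $L_{i,u}\Psi=0$ for $u\in\ker S$. As $M_i$ is Hermitian, Eq.~\eqref{eq:identity} then gives the first claim.

Let $u$ run over orthonormal eigenvectors of $S$ with eigenvalues $s_u>0$, and let $v$ run over an orthonormal basis of $\cH$. The vectors $s_u^{-1/2}L_{i,u}\Theta_{i,v}$, together with $\Theta$, are orthonormal. For equal $i$ this follows from Eq.~\eqref{eq:gram}. In the other cases, register $i$ holds $v$ in one vector and $b_i\perp v$ in the other. Bessel's inequality for $E\Theta$ now reads
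\[
c^2+\sum_{i,u,v}s_u^{-1}\,|\bra u(M_i-c\I)\ket v|^2\le\norm{E\Theta}^2,
\]
which is Eq.~\eqref{eq:way}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

Let $E$ be the observable that gives the mean outcome, so that $\norm E\le B$. Extend the two-outcome measurement $(\I\pm E/B)/2$ by one dimension. Lemma~\ref{lem:way} with $j=1$ gives the support statement and Eq.~\eqref{eq:reg}. Since $\Tr S=N$,
\[
\norm{M-c\I}_1\le\norm{S^{1/2}}_F\,\norm{S^{-1/2}(M-c\I)}_F\le B\sqrt N .
\]
Multiplying by $\norm{M-c\I}\le2B$ bounds the squared Frobenius norm. \qed

\section{Upper bounds on the gap}\label{app:upper}

\subsection{One test copy}

Fix the training set, write $p(y|\rho)=\Tr(M_y\rho)$, and put $N=nm$. Extend the measurement by one dimension and apply Lemma~\ref{lem:way} to each $E_y$. The resulting constants $c_y$ form a probability vector. With $B_y=M_y-c_y\I$ and $Z=\sum_yB_y^2$, the inequality $E_y^2\le E_y$ gives $\Tr(S^{-1}Z)\le\sum_yc_y=1$. Also $Z\le\sum_y(M_y^2+c_y^2\I)\le2\I$, and $Z$ vanishes on $\ker S$. By Cauchy--Schwarz,
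\begin{equation}\label{eq:multi}
\sum_y\norm{B_y}_F^2=\Tr Z\le\sqrt{\Tr(S^{-1}Z)\Tr(SZ)}\le\sqrt{2N}.
\end{equation}

Let $\hat R_y=\frac1n\sum_{i:y_i=y}\rho_i$ and $\hat p_y=\Tr\hat R_y$, and let $R_y$ and $p_y$ be their expectations. Then
\[
\gap=\sum_y\Tr\big[B_y(\hat R_y-R_y)\big]+\sum_yc_y(\hat p_y-p_y).
\]
Each of the tuples $(\hat R_y)_y$ and $(\hat p_y)_y$ is an average of $n$ independent vectors of Euclidean norm at most one. Each therefore has mean squared deviation at most $1/n$. Since Eq.~\eqref{eq:multi} holds for every training set, Cauchy--Schwarz gives
\[
\E|\gap|\le\frac{(2nm)^{1/4}+1}{\sqrt n}.
\]
This is the upper bound in Theorem~\ref{thm:main}(a). \qed

\subsection{One copy of each training state}\label{app:onecopy}

Here we use the training registers of one class as the probes in Lemma~\ref{lem:way}.

\begin{lemma}\label{lem:class}
Let $\rho$ be a random state with mean $\tau$. Consider $N$ registers in total: $t$ test registers, $k$ class registers, and others in a fixed state $\Xi$. Let $0\le E\le\I$ be invariant and symmetric under permutations of the class registers, and put
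\[
a_\rho(X)=\Tr\big[E\,(\rho^{\otimes t}\otimes X\otimes\tau^{\otimes(k-1)}\otimes\Xi)\big].
\]
Then for every $\theta>0$ and every integer $j\ge1$,
\begin{equation}\label{eq:class}
|\E\,a_\rho(\rho-\tau)|\le\frac1{\sqrt{k\theta}}+\frac1{2\sqrt k}+\frac jk+2\theta\sqrt{Nj}+\sqrt{\frac{t+N\theta}{4j}} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the influence of one register.} Define a Hermitian operator $A=A_\rho$ by $\Tr(AX)=a_\rho(X-\tau\Tr X)$, so that $\Tr(A\tau)=0$. Let $\tilde A$ be the sum of $A$ over the class registers, and let $\omega=\rho^{\otimes t}\otimes\tau^{\otimes k}\otimes\Xi$. Symmetry of $E$ and the product form of $\omega$ give
\[
\Tr\big[(E-\tfrac12\I)\tilde A\omega\big]=k\Tr(A^2\tau)=\Tr(\tilde A^2\omega).
\]
By Cauchy--Schwarz, the left side is at most $\frac12\sqrt{\Tr(\tilde A^2\omega)}$. Hence, for every $\rho$,
\begin{equation}\label{eq:influence}
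\Tr(A^2\tau)\le\frac1{4k}.
\end{equation}

\emph{Step 2: large eigenvalues of $\tau$.} Let $P$ project onto the eigenvalues of $\tau$ above $\theta$, and let $Q=\I-P$. By Eq.~\eqref{eq:influence}, $\norm{AP}\le(4k\theta)^{-1/2}$. Therefore
\[
|\Tr(A\rho)-\Tr(AQ\rho Q)|\le(k\theta)^{-1/2},
\]
which is the first term of Eq.~\eqref{eq:class}.

Let $q=\Tr(Q\tau)$. If $q=0$, then $Q\rho Q=0$ almost surely and we are done. Otherwise put $\tau_Q=Q\tau/q$, and write $Q\rho Q=w\chi$ with $\chi$ a state and $w\in[0,1]$. Then $\E w=q$, $\norm{\tau_Q}\le\theta/q$, and
\[
\Tr(AQ\rho Q)=w\Tr(A\tau_Q)+w\,a_\rho(\chi-\tau_Q).
\]
By Eq.~\eqref{eq:influence}, $|\Tr(A\tau_Q)|\le(4kq)^{-1/2}$. The first summand thus contributes at most $1/(2\sqrt k)$ in expectation.

For the second summand, expand each of the other $k-1$ class registers as a mixture that holds $\tau_Q$ with probability $q$, and otherwise holds the normalization of $P\tau$. The number $k'$ of registers holding $\tau_Q$ is binomial and independent of $\rho$. It satisfies
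\[
\Pr(k'+1<j)\le j\,\E\frac1{k'+1}\le\frac j{kq}.
\]
In each configuration we are comparing two probabilities, so configurations with $k'<j-1$ contribute at most $j/k$ in total. Fix one with $k'\ge j-1$.

\emph{Step 3: replacing registers by unused vectors.} Extend $E$ to $j$ new dimensions $b_1,\dots,b_j$, and symmetrize the extension over the class registers. Suppose that $i$ class registers hold $b_1,\dots,b_i$, and that all remaining registers are supported on $\cH$, with marginal sum $S$. Exchanging two of these $i$ registers, and also applying the unitary that exchanges the corresponding vectors $b$, shows that $M_1=\dots=M_i$ in Lemma~\ref{lem:way}. The right side of Eq.~\eqref{eq:way} is at most $1/4$. So for every state $X$ on $\cH$,
\begin{equation}\label{eq:replace}
|\Tr[(M_i-c\I)X]|\le\norm{S^{-1/2}(M_i-c\I)}_F\,\norm{XS^{1/2}}_F\le\sqrt{\frac{\Tr(SX^2)}{4i}} .
\end{equation}
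This bounds the change in the expectation of $E$ when $X$ is replaced by $b_i$, once $b_1,\dots,b_{i-1}$ are in place.

We compare the two states in which the first class register holds $\chi$ and $\tau_Q$ respectively. In both, replace $j-1$ other copies of $\tau_Q$ by $b_1,\dots,b_{j-1}$, one at a time, and then replace the first class register by $b_j$. The two final states coincide.

Replacing $\tau_Q$ at step $i$ costs at most $\theta\sqrt N/(2q\sqrt i)$ by Eq.~\eqref{eq:replace}. All such steps in both chains together cost at most $2\theta\sqrt{Nj}/q$. Multiplying by $w$ and averaging gives the fourth term of Eq.~\eqref{eq:class}.

The remaining step replaces $\chi$ by $b_j$ and costs at most $\sqrt{\Tr(S\chi)/(4j)}$. At that step $S=t\rho+S'$, where $S'$ does not depend on $\rho$ and has trace at most $N$. Hence
\[
\E\big[w\sqrt{\Tr(S\chi)}\big]\le\sqrt{\E\Tr(SQ\rho Q)}\le\sqrt{t+\Tr(S'Q\tau)}\le\sqrt{t+N\theta},
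\]
which gives the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We prove a slightly stronger statement for later use:
\begin{equation}\label{eq:side}
|\E\gap|\le C_0\,\ell\,(t/n)^{1/10},
\end{equation}
even if the invariant measurement also acts on up to $2n$ extra registers in a fixed state. We may assume $t\le n$, so there are $N\le4n$ registers in total.

Condition on the labels. Let $n_y$ be the size of class $y$, let $p_y$ be its probability, and let $\tau_y=\E[\rho\,|\,y]$. The expected test accuracy is $\sum_yp_y\alpha_y$, where $\alpha_y\in[0,1]$ is the expected accuracy on a fresh example of class $y$. Averaging over the training states puts each training register of class $y$ in the state $\tau_y$. The exception is a register whose example is also the test input.

The expected training accuracy within class $y$ is therefore $\alpha_y+\E\,a_\rho(\rho-\tau_y)$. Here $\rho$ is drawn from class $y$, $k=n_y$, and $E$ is $E_y$ averaged over permutations of that class. Apply Lemma~\ref{lem:class}, sum with weights $n_y/n$, and use $\sum_y\sqrt{n_y}\le\sqrt{\ell n}$ and $\E\sum_y|n_y/n-p_y|\le\sqrt{\ell/n}$. This gives
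\[
|\E\gap|\le\sqrt{\frac{\ell}{n\theta}}+\frac32\sqrt{\frac\ell n}+\frac{\ell j}n+2\theta\sqrt{Nj}+\sqrt{\frac{t+N\theta}{4j}} .
\]
Take $\varepsilon=(t/n)^{1/10}$, $\theta=1/(\varepsilon^2n)$ and $j=\lceil\varepsilon^6n\rceil\le2\varepsilon^6n$. Since $1/n\le\varepsilon^{10}$, every term is $O(\ell\varepsilon)$.
\end{proof}

\section{Learners that overfit}\label{app:lower}

\subsection{Sequential equality tests}

We prove Theorem~\ref{thm:main}(c) using the quantum union bound \cite{gao}. It states that if projectors $\Pi_1,\dots,\Pi_k$ individually fail on a state with probabilities $\varepsilon_1,\dots,\varepsilon_k$, then measured in sequence they all succeed with probability at least $1-4\sum_i\varepsilon_i$.

Take uniformly random basis states with independent random signs as labels. Put $K=\binom{m+t}t$ and $k=\min\{n,\lfloor K/8\rfloor+1\}$. For $i=1,\dots,k$, the learner applies the symmetric-subspace test to the test copies and the copies of $\rho_i$. It outputs $y_i$ at the first success, and a random sign if there is none.

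Suppose that the training states are distinct and that the input is $\rho_i$ with $i\le k$. By the union bound, the learner stops at $i$ with probability at least $1-4(k-1)/K\ge1/2$. Whenever the input is a training state $\rho_i$ and the learner does not stop at $i$, the output is independent of $y_i$. The test accuracy is $1/2$. Letting $d\to\infty$ gives $G_2\ge k/(4n)$, which implies the claim. \qed

\subsection{Optimality of the exponent $1/4$}

Let $m\le n$, $\kappa=1/2000$ and $D=\max\{1,\lfloor\kappa\sqrt{nm}\rfloor\}$. The state is a uniformly random vector $u_a$ of an orthonormal basis of $\C^D$. Its label is $(a,s)$, where $s$ is an independent random sign. The following learner works for every basis, so its twirl has the same guarantee.

Let $n_a$ be the number of examples with index $a$, and let $T_a$ be the sum of their signs. From $k$ copies of a pure state $u\in\C^D$ one can produce an estimate $\hat u$ with $\E|\langle\hat u|u\rangle|^2=(k+1)/(k+D)$ \cite{hayashi}. The learner estimates each $u_a$ from its $mn_a$ copies. It chooses the orthonormal basis $\{v_a\}$ that minimizes $\sum_a\norm{\dm{v_a}-\dm{\hat u_a}}_F^2$. It measures the test state in this basis and, on outcome $a$, outputs $a$ with its majority sign.

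Put $\varphi_a=|\langle v_a|u_a\rangle|^2$. Minimality and the triangle inequality give
\[
\sum_a(1-\varphi_a)\le4\sum_a\big(1-|\langle\hat u_a|u_a\rangle|^2\big).
\]
By Chebyshev's inequality, $\Pr(n_a<n/(2D))\le4D/n$. For $D>1$ it follows that
\[
\gamma:=\frac1D\,\E\sum_a(1-\varphi_a)\le4\Big(\frac{4D}n+\frac{2D^2}{nm}\Big)\le16\kappa+8\kappa^2\le\frac1{64},
\]
and $\gamma=0$ for $D=1$.

The training accuracy is $\sum_a\varphi_a(n_a+|T_a|)/(2n)$ and the test accuracy is $\sum_a\varphi_a/(2D)$. Thus
\[
2\,\E\gap=\E\sum_a\frac{|T_a|}n-\E\sum_a(1-\varphi_a)\Big(\frac{|T_a|}n+\frac{n_a}n-\frac1D\Big).
\]
With $\lambda=n/D\ge1$ we have $\E T_a^2=\lambda$ and $\E T_a^4\le4\lambda^2$. H\"older's inequality then gives $\E|T_a|\ge\sqrt\lambda/2$, so the first sum is at least $\frac12\sqrt{D/n}$. By Cauchy--Schwarz, the second is at most $2\sqrt{\gamma D/n}$. Hence $\E\gap\ge\frac18\sqrt{D/n}$. Since $D\ge\kappa\sqrt{nm}/2$, this completes Theorem~\ref{thm:main}(a). \qed

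\subsection{Two copies on each side}

We prove Theorem~\ref{thm:main}(d) using two published results.

First, let $U_1,U_2$ be independent Haar-random unitaries, and consider the channel that conjugates by a uniformly chosen one of $U_1^{\pm1},U_2^{\pm1}$. Its norm on traceless matrices, with respect to the Frobenius norm, tends in probability to $\sqrt3/2$ as the dimension grows \cite{hastings}. In every large dimension there are therefore $U_1,U_2$ such that, for all matrices $X$,
\begin{equation}\label{eq:expander}
\min_{\xi\in\C}\norm{X-\xi\I}_F\le5\big(\norm{[U_1,X]}_F+\norm{[U_2,X]}_F\big).
\end{equation}
Second, from $k$ copies of a state $\tau$ on $\C^D$ one can produce $\hat\tau$ with $\E\norm{\hat\tau-\tau}_F^2\le4D/k$ \cite{ow}.

\paragraph{Two operators that fix a basis.}
Let $D=4\lfloor\kappa\sqrt n\rfloor$ for a small constant $\kappa$. Using blocks of size $D/4$, define
\[
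A_+=\begin{pmatrix}-3\I&&&\\&-\I&&\\&&\I&\\&&&3\I\end{pmatrix},\qquad
A_-=\begin{pmatrix}0&\I&\I&\I\\ \I&0&0&U_1\\ \I&0&0&U_2\\ \I&U_1^\dagger&U_2^\dagger&0\end{pmatrix}.
\]
Both are Hermitian and traceless, with norm at most $3$. For any matrix $V$, put $e=\norm{[A_+,V]}_F+\norm{[A_-,V]}_F$. The first commutator shows that $V$ is within $e/2$ of its block-diagonal part $V'=V_0\oplus\dots\oplus V_3$, so $\norm{[A_-,V']}_F=O(e)$. The blocks of $[A_-,V']$ include $V_j-V_0$ for $j=1,2,3$, and $U_jV_3-V_jU_j$ for $j=1,2$. Hence $\norm{[U_j,V_0]}_F=O(e)$, and Eq.~\eqref{eq:expander} gives
\begin{equation}\label{eq:rigid}
\min_\xi\norm{V-\xi\I}_F=O(e).
\end{equation}

\paragraph{The distribution and the learner.}
The label $y$ is a random sign. With probability $1/2$ the state is $(\I+A_y/3)/D$. Otherwise it is the \emph{pair state} $\frac12(\dm a+\dm{a'})$, where $a$ and $a'$ are independent uniform indices. The class means are $\tau_y=(\I+A_y/6)/D$.

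The learner begins with a twirl, which rotates all states by a unitary $W$ that it does not remember. From one copy of each of the first $\lceil n/2\rceil$ examples, it obtains estimates $\hat\tau_y$ of $W\tau_yW^\dagger$. It chooses a unitary $\hat W$ that minimizes $\sum_y\norm{\hat\tau_y-\hat W\tau_y\hat W^\dagger}_F$.

It then measures both copies of each remaining example $i$ in the basis $\hat W\ket a$, which gives a pair of indices $z_i$. It measures the two test copies in the same way to get $z_0$. The output is the sign of $T=\sum_{i:z_i=z_0}y_i$, or a random sign if $T=0$.

\paragraph{The basis is approximately correct.}
Put $V=\hat W^\dagger W$. With probability tending to one, both classes have at least $n/5$ members in the first half. Minimality of $\hat W$ gives
\[
\frac e{6D}=\sum_y\norm{[\tau_y,V]}_F\le2\sum_y\norm{\hat\tau_y-W\tau_yW^\dagger}_F.
\]
By the tomography bound, Markov's inequality and Eq.~\eqref{eq:rigid}, with probability at least $1/2$ we have
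\[
\sum_a(1-|V_{aa}|^2)\le\min_\xi\norm{V-\xi\I}_F^2=O(D^3/n)=O(\kappa^2D).
\]
Call $a$ \emph{good} if $|V_{aa}|^2\ge1/2$. Fix $\kappa$ small enough that at least half of the indices are good on this event.

\paragraph{The gap.}
The gap is a weighted average of the gaps on the two halves of the training set. Conditioned on the second half, the learner uses one copy of each example in the first half, together with at most $n$ extra registers in a fixed state. By Eq.~\eqref{eq:side}, the expected gap on the first half is $o(1)$ in absolute value.

Now condition on $V$, which is independent of the second half. Let $i$ be an example in the second half, and let $T_{-i}$ be $T$ with that example omitted. The expectation of $y\sgn T_{-i}$, where $y$ is the true label of the input, is the same whether the input is fresh or is example $i$.

For a fresh input, restoring example $i$ changes this expectation by at most $2\Pr(z_i=z_0)\le3/D$, because $\norm{\tau_y}\le3/(2D)$. When the input is example $i$, restoring it never decreases $y_i\sgn T$. It increases it by one on the event $\mathcal U$ that $z_i=z_0$ and no other example has this outcome. The expected gap on the second half is therefore at least $\frac12\Pr(\mathcal U)-O(1/D)$.

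Suppose that at least half of the indices are good. At most $D^2/8$ outcomes $z$ have probability above $8/D^2$ for a random example. Hence at least $D^2/8$ outcomes $z=(a,a')$ have both indices good and probability at most $8/D^2$. For each of them, example $i$ is the corresponding pair state with probability at least $1/(2D^2)$. In that case each of the four measurements yields the required index with probability at least $1/4$. Thus
\[
\Pr(\mathcal U\mid V)\ge\frac{D^2}8\cdot\frac1{2D^2}\cdot4^{-4}\,\Big(1-\frac8{D^2}\Big)^n .
\]
Since $D^2/n\to16\kappa^2$, the right side is bounded below by a positive constant for large $n$. \qed

\section{Accuracy of basis-independent classifiers}\label{app:learn}

We prove Theorem~\ref{thm:learn}. Let $u_a$ be the eigenvectors of $\Delta$, and note that $\sum_a|\delta_a|\le1$. A model with mean output $\Tr(M\rho)$ has advantage $\sum_a\delta_a\bra{u_a}M\ket{u_a}$.

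For the upper bound, use $\norm M\le1$ on the terms with $|\delta_a|>\eta$. On the other terms write $M=c\I+(M-c\I)$, with $c$ from Theorem~\ref{thm:reg}. They contribute at most
\[
\Big|\sum_{|\delta_a|\le\eta}\delta_a\Big|+\eta\norm{M-c\I}_1,
\]
and $\norm{M-c\I}_1\le\sqrt{nm}$.

For the lower bound, measure the invariant observable $\frac1n\sum_iy_iF_{0i}$ and call the outcome $Z$. Averaging $y_iF_{0i}$ over example $i$ and its register leaves $\Delta$ acting on the test register, and $F_{0i}^2=\I$. On the input $u_a$ we therefore have
\[
\E Z=\delta_a,\qquad \E Z^2=\frac1n+\frac{n-1}n\,\delta_a^2 .
\]
Output $+1$ if $Z>-\eta/2$, and $-1$ otherwise. If $\delta_a>0$ or $\delta_a<-\eta$, Chebyshev's inequality shows that the output differs from $\sgn\delta_a$ with probability at most $4/(n\eta^2)$. Every other term of the advantage is at least $\delta_a$. The advantage is thus at least
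\[
\sum_{|\delta_a|>\eta}|\delta_a|+\sum_{|\delta_a|\le\eta}\delta_a-\frac8{n\eta^2}.
\]
The threshold $+\eta/2$ gives the same bound with the sign of the second sum reversed. One of the two rules therefore attains $\Phi_\eta-8/(n\eta^2)$.

For the last assertion, take $\eta=\varepsilon/\sqrt N$ and give each run $\lceil8N/\varepsilon^3\rceil$ examples. Estimate the advantage of each of the two rules from $\lceil\varepsilon^{-2}\rceil$ independent runs, each with its own labeled validation example. Then run the rule with the larger estimate on new examples. This selection loses at most $2\varepsilon$ in expectation, so the advantage is at least $\Phi_\eta-3\varepsilon$. Any competitor has advantage at most $\Phi_\eta+\varepsilon$. Rescaling $\varepsilon$ completes the proof. \qed

\section{Demonstration of benign overfitting on scrambled data}\label{app:benign}

\subsection{Interpolation needs of order $n$ copies}

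We prove Theorem~\ref{thm:benign}(a). For the trained observable $M$ and the constant $c$ of Theorem~\ref{thm:reg},
\[
\frac1n\sum_i\epsilon_if(\rho_i)=\frac cn\sum_i\epsilon_i+\Tr\Big[(M-c\I)\,\frac1n\sum_i\epsilon_i\rho_i\Big].
\]
The two empirical averages on the right have mean zero and mean squared norm at most $\sigma^2/n$. By Theorem~\ref{thm:reg}, the expectation of the left side is at most
\[
\frac{B\sigma}{\sqrt n}\big(1+\sqrt2\,(nm)^{1/4}\big)\le3B\sigma(m/n)^{1/4}.
\]
On the other hand $\E[\epsilon_iy_i]=\sigma^2$, and Cauchy--Schwarz gives $\E\frac1n\sum_i\epsilon_i(y_i-f(\rho_i))\le\sigma\widehat\cR^{1/2}$. Combining these three facts proves the claim. \qed

\subsection{A learner that overfits benignly}

We prove Theorem~\ref{thm:benign}(b). Implied constants depend only on $r$. Write $\psi(x)=(\phi(x)+\chi(x))/\sqrt2$, where the unit vectors $\phi$ and $\chi$ come from the first $r$ levels and from the other levels. Let $P$ project onto the image under $W$ of the first $r$ levels, and let $Q=\I-P$. Orthogonality of the Fourier modes gives
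\[
\E\dm\phi=\frac Pr,\qquad \E_{x'}|\langle\chi(x)|\chi(x')\rangle|^2=\frac1{d-r}.
\]
The kernel $|\langle\psi(x)|\psi(x')\rangle|^2$ differs by at most $|\langle\chi(x)|\chi(x')\rangle|$ from
\[
K_0(x,x')=\tfrac14|\langle\phi(x)|\phi(x')\rangle|^2=\sum_{|s|<r}\frac{r-|s|}{4r^2}\,e^{2\pi is(x-x')}.
\]
Since $|g|\le1$, dividing Fourier coefficients gives a real function $\beta^\star$ with $|\beta^\star|\le B_0:=8r^3$ and $g(x)=\int_0^1K_0(x,x')\beta^\star(x')\,dx'$.

\subsubsection{The smooth part}

Let $k=\lfloor\sqrt n\rfloor$ and call the first $k$ examples \emph{anchors}. For $\beta\in[-B_0,B_0]^k$ define
\[
g_\beta(\psi)=\frac1k\sum_{j=1}^k\beta_j|\langle\psi_j|\psi\rangle|^2 .
\]
The choice $\beta_j=\beta^\star(x_j)$ has $\E(g_\beta-g)^2=O(1/k+1/d)$.

The learner estimates the squared overlap of each anchor with each of the next $k$ examples, using $k$ swap tests per pair. It chooses $\hat\beta\in[-B_0,B_0]^k$ to minimize the resulting empirical squared loss on those $k$ examples. Given the anchors, both this loss and the population loss have the form
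\[
\frac1{k^2}\sum_{j,l}\beta_j\beta_la_{jl}-\frac2k\sum_j\beta_ja_j+a_0 .
\]
Corresponding coefficients differ by $O(k^{-1/2})$ in mean absolute value. The supremum over $\beta$ of the difference between the two losses therefore has expectation $O(k^{-1/2})$. The population loss is $\E(g_\beta-g)^2+\sigma^2$, so
\begin{equation}\label{eq:smooth}
\E(g_{\hat\beta}-g)^2=O(k^{-1/2}).
\end{equation}
One test copy suffices for a bounded output with mean $g_{\hat\beta}$. The learner picks a random anchor $j$, performs a swap test, and multiplies the $\pm1$ outcome by $\hat\beta_j$.

\subsubsection{The spiky part}

Let $I=\{2k+1,\dots,n\}$. For each $i\in I$, one swap test with each anchor gives an unbiased estimate $\tilde g_i\in[-B_0,B_0]$ of $g_{\hat\beta}(\psi_i)$, with variance at most $B_0^2/k$. Define residuals and positive weights by
\[
e_i=y_i-\tilde g_i,\qquad w_i=e_i+B_0+2\in[1,\,2B_0+3].
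\]
All the steps so far use at most $2n+1$ copies of each example. For large $n$ there remain $m'=\lfloor m/2\rfloor$ untouched copies of each $\psi_i$ with $i\in I$. Let $\Psi$ be their joint state, and put
\[
J=\frac1{m'}\sum_{i\in I}w_i\sum_{p=1}^{m'}F_{0,(i,p)},\qquad X=\sum_{i\in I}w_i\dm{\psi_i}.
\]
Fix a real smooth function $h$ with compact support in $(0,\infty)$ such that $h(z)=4z-2B_0-4$ on $[\frac12,B_0+\frac32]$. Then $h(0)=0$ and $h(w_i/2)=2e_i$. The spiky predictor measures $J$ and outputs $h$ of the result. The full learner runs either the smooth or the spiky predictor, chosen by a fair coin, and doubles the output. It is basis independent because it is built from swaps, and its output is bounded in terms of $r$.

We first replace $J$ by $X$. Let $\iota$ be the isometry $v\mapsto v\otimes\Psi$. Each operator $F_{0,(i,p)}-\dm{\psi_i}\otimes\I$ has zero expectation over register $(i,p)$, and the expectation of its square is $\I-\dm{\psi_i}$. Cross terms therefore vanish, and
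\[
\norm{J\iota-\iota X}^2\le\frac1{m'}\sum_{i\in I}w_i^2=O(n/m).
\]
Duhamel's formula gives $\norm{e^{isJ}\iota-\iota e^{isX}}\le|s|\,\norm{J\iota-\iota X}$. Write $h(z)=\int\hat h(s)e^{isz}ds$, where $\hat h$ decays rapidly. The mean output of the spiky predictor on $\psi$ is then
\begin{equation}\label{eq:spikemean}
\bra\psi h(X)\ket\psi+O\big(\sqrt{n/m}\big).
\end{equation}

The same representation gives an efficient implementation. Draw $s$ with density proportional to $|\hat h(s)|$, run a Hadamard test on $e^{i\arg\hat h(s)}e^{isJ}$, and multiply the outcome by $\int|\hat h|$. Truncating to $|s|\le n$ and approximating $e^{isJ}$ by a product of polynomially many partial swaps changes the mean by $o(1)$, and preserves invariance. The only other computation of note is the convex quadratic program for $\hat\beta$.

\subsubsection{Error analysis}

Give a fresh test point the index $0$, and set $w_0=0$. Let $\delta$ be the operator-norm distance from the identity of the Gram matrix of $\{\chi_i\}_{i\in I\cup\{0\}}$. Then $\E\delta^2\le n^2/(d-r)\to0$. With probability tending to one, both $\delta\le1$ and $\sum_{i\in I}\dm{\phi_i}\ge\frac n{2r}P$, the latter by the law of large numbers. We work on this event.

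Let $A=PXP$, regarded as an operator on the range of $P$, and let $Y=QXP=\frac12\sum_{i\in I}w_i\ket{\chi_i}\bra{\phi_i}$. Then $\norm{A^{-1}}=O(1/n)$ and $\norm Y=O(\sqrt n)$. For a unit vector $\phi$ in the range of $P$ we have $\phi=XA^{-1}\phi-YA^{-1}\phi$. Both $h(z)$ and $zh(z)$ are bounded, so
\begin{equation}\label{eq:killphi}
\norm{h(X)\phi}=O(n^{-1/2}).
\end{equation}

For $i\in I\cup\{0\}$, the bound on the Gram matrix gives
\[
\norm{QXQ\chi_i-\tfrac12w_i\chi_i}=O(\delta),\qquad\norm{Y^\dagger\chi_i}=O(1+\sqrt n\,\delta).
\]
Put $\zeta_i=A^{-1}Y^\dagger\chi_i$. Both $\norm{\zeta_i}$ and $\norm{Y\zeta_i}$ are $O(n^{-1/2}+\delta)$, and
\[
X(\chi_i-\zeta_i)=QXQ\chi_i-Y\zeta_i .
\]
Hence $\norm{(X-\frac12w_i)(\chi_i-\zeta_i)}=O(n^{-1/2}+\delta)$. Since $h$ is Lipschitz and bounded, the spectral theorem gives
\[
\norm{h(X)\chi_i-h(w_i/2)\chi_i}=O(n^{-1/2}+\delta).
\]
Together with Eq.~\eqref{eq:killphi}, this shows that, uniformly in $i$,
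\[
\bra{\psi_i}h(X)\ket{\psi_i}=\tfrac12h(w_i/2)+O(n^{-1/2}+\delta).
\]

By Eq.~\eqref{eq:spikemean}, up to an error that vanishes in probability, the full model has mean output $g_{\hat\beta}(\psi_0)$ at the fresh point. At a training point $i\in I$ its mean output is, in the same sense,
\[
g_{\hat\beta}(\psi_i)+e_i=y_i+\big(g_{\hat\beta}(\psi_i)-\tilde g_i\big).
\]
The last term has mean square $O(1/k)$. All outputs are bounded, so the exceptional event and the first $2k$ examples contribute $o(1)$. With Eq.~\eqref{eq:smooth}, both errors tend to zero for the model conditioned on the training-stage swap outcomes. Averaging the model over those outcomes can only reduce the squared errors, so $\widehat\cR\to0$ and $\cR\to0$. \qed

\subsection{Classical models}

We prove Theorem~\ref{thm:benign}(c). The obstruction is of the same kind as in distributed inner product estimation \cite{all}, and here it follows from Eq.~\eqref{eq:identity}.

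The mean-output observable of a learner with a classical model has the form $E=\sum_oM_o\otimes\Pi_o$, where $\{\Pi_o\}$ is the training measurement and $\norm{M_o}\le B$. Its partial transpose $E^{\mathsf T}$ on the test register therefore has norm at most $B$. Twirling preserves this form, with an integral in place of the sum. By Jensen's inequality, $\E_W\cR$ is at least the error $\cR$ of the twirled learner. We may thus assume that $E$ is invariant.

Fix the training set, and let $\Psi$ be the pure state of the training registers. The kernel of $S$ has dimension at least $d-n$. The trained observable $M$ commutes with every unitary that fixes the support of $S$ pointwise. It therefore preserves this support and equals a constant $c$ on $\ker S$.

Let $u,v$ be unit vectors in the support, and let $b$ run over an orthonormal basis of $\ker S$. Write $L_{b,u}$ for the sum of $\ket b\bra u$ over the training registers. Eq.~\eqref{eq:identity}, with the support of $S$ in the role of $\cH$, gives for every $b$
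\[
\bra u(M-c\I)\ket v=\bra{b\otimes\Psi}E\ket{v\otimes L_{b,u}\Psi}=\bra{\bar v\otimes\Psi}E^{\mathsf T}\ket{\bar b\otimes L_{b,u}\Psi}.
\]
The vectors $\bar b\otimes L_{b,u}\Psi$ are orthogonal, and by Eq.~\eqref{eq:gram} their squared norms are at most $nm$. Bessel's inequality gives
\[
(d-n)\,|\bra u(M-c\I)\ket v|^2\le nmB^2 .
\]
On every input, the model is thus within $B\sqrt{nm/(d-n)}$ of the constant $c$. Every constant has squared error at least $\operatorname{Var}g$, and the triangle inequality completes the proof. \qed

\end{document}
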